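# A Simple Proof of the Index Theorem for Generalized Bandit Problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The theorem of Gittins and Jones (1974) solves the discounted bandit problem with finitely many independent arms. Each arm has an index that can be computed without reference to the others, and the optimal strategies are exactly those that almost surely play an arm of highest index. The main theorem of Sundaram (2003), his Theorem 4.2, extends both directions of this characterization to a set of arms of arbitrary cardinality, with Borel state spaces, provided a highest index is attained after every history. This paper gives a short proof of that theorem and removes the proviso.

The idea is a change of accounts. Fix one retirement reward, equal to the highest current index, and measure all payoffs against the sum of the arms' surpluses over retirement. Every play then has a *nonnegative cost*. The leading arm can be played at no cost until its index falls below its starting value, and the other arms are no more expensive afterwards than before. Playing it first therefore only postpones costs. Two comparisons with the Bellman equation make this rigorous, and they give necessity and sufficiency together.

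Several short proofs are known for finitely many arms. Simplicity is partly a matter of judgment, so we state what each of them needs.

- Weber (1992) introduces the running minimum of each arm's index. He proves that the resulting game is at best fair under arbitrary interruptions, and then rearranges the charges along sample paths. Necessity requires an analysis of the cases of equality.
- Whittle (1980) varies the retirement reward, differentiates the one-armed values, and builds the value function as an integral of their product. Scully and Terenin (2025) give a probabilistic form of this construction, using "surrogate values."
- Tsitsiklis (1994) passes to semi-Markov arms and argues by induction on the number of states. This does not cover Borel state spaces.
- Varaiya, Walrand and Buyukkoc (1985) move a run of the leading arm to the front of an arbitrary strategy. They must then estimate rewards of both signs under randomly altered discounting.

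The last argument is the closest to ours, and the idea of moving a run forward belongs to it and to Gittins and Jones. Our contribution is to make the costs nonnegative first, which reduces the estimate to the inequality $\delta^\tau\le\delta$ for $\tau\ge1$. The comparison uses one retirement reward and one exit time of one arm. It needs no formula for the value function, no calculus in the retirement reward, no running minima, and no coupling or reordering of sample paths.

The other ingredients also have precedents. The sum of one-armed surpluses is a familiar upper bound on the value (Tsitsiklis, 1986; Whittle, 1988). Subtracting a potential from a dynamic program is the device known as reward shaping (Ng, Harada and Russell, 1999). Upper bounds on a strategy's loss in terms of index shortfalls go back to Glazebrook (1982) and Katehakis and Veinott (1987). Banks and Sundaram (1992) treated countably many arms. A different short route to necessity, which takes sufficiency as given, appears in Fudenberg and He (2026, Appendix K.1).

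Section 2 sets out the model and the index. Section 3 contains the central argument. Section 4 deduces the theorem for arbitrary sets of arms and answers the conjectures Sundaram attaches to it. Section 5, which is independent of the rest, gives a brief proof of the theorem on switching costs in the same paper. One limiting argument is placed in the Appendix.

## 2 Bandit Problems and the Gittins Index

### 2.1 The Framework

Let $I$ be a nonempty set of arms, and let $\delta\in[0,1)$ be the discount factor. Arm $i$ has a state space $X_i$, which is a Borel subset of a Polish space, a Borel reward function $r_i$, and a transition kernel $q_i$. Playing it in state $x_i$ earns $r_i(x_i)$ and moves it according to $q_i(\cdot|x_i)$. The other arms do not move. As in Sundaram's Assumption 1, $|r_i|\le A$ for a constant $A$ independent of $i$. Put $B=A/(1-\delta)$ and $X=\prod_i X_i$.

We regard functions on $X_i$ as functions on $X$. If $f:X\to\mathbb R$ is bounded and Borel in coordinate $i$, write

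$$P_if(x)=\int f(x_{-i},z)\,q_i(dz|x_i),\qquad L_if=r_i+\delta P_if .$$

A strategy $\sigma$ selects an arm $\sigma(h)$ after each finite history $h$. The state at the end of $h$ is $x(h)$. The expected discounted reward of $\sigma$ from $x$ is $W(\sigma)(x)$, and $V(x)=\sup_\sigma W(\sigma)(x)$. A strategy is *optimal from $x$* if it attains this supremum.

For uncountable $I$ we do not commit to a particular $\sigma$-field on histories. We use only the measurability implicit in the statement of the theorem. Under a strategy, rewards and transition laws are measurable in the history, and the histories of each length at which the selected arm does not have the highest index form an event. Borel stationary rules that involve only finitely many arms count as strategies. For countable $I$ all of this is automatic.

The only result we take from dynamic programming is the following (Blackwell, 1965). *In a discounted problem with a Borel state space, finitely many actions and bounded Borel rewards, the value function is bounded and Borel, satisfies the Bellman equation, and is attained by a Borel stationary strategy.*

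### 2.2 The Index

Suppose that only arm $i$ is available, but that one may retire at any time with a terminal reward $m$. Let $v_i(z,m)$ be the value of this problem from state $z$, and let

$$g_i(z,m)=r_i(z)+\delta\int v_i(z',m)\,q_i(dz'|z)-m$$

be the gain from playing at least once. The Bellman equation reads $v_i=m+g_i^+$. The *Gittins index* is

$$\mu_i(z)=\inf\{m\mid v_i(z,m)=m\}.$$

Raising $m$ by $t\ge0$ raises the worth of every stopping rule, and hence $v_i$, by an amount in $[0,t]$. It therefore lowers $g_i$ by an amount in $[(1-\delta)t,\,t]$. So $g_i(z,\cdot)$ has exactly one zero, which is $\mu_i(z)$, and

$$(1-\delta)(m-\mu_i(z))\le -g_i(z,m)\le m-\mu_i(z)\qquad\text{for } m\ge\mu_i(z). \tag{2.1}$$

Since $v_i(\cdot,B)=B$ and $v_i(\cdot,-B)\ge-B$, we have $g_i(z,B)\le0\le g_i(z,-B)$. Thus $|\mu_i|\le B$.

The *shortfall* of arm $j$ at the state $x$ is

$$\Delta_j(x)=\sup_{k\in I}\mu_k(x_k)-\mu_j(x_j).$$

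It vanishes exactly when $j$ has the highest index.

## 3 Finite-Armed Bandits

In this section $I$ is finite. Let $D_j=V-L_jV$ be the loss from playing $j$ once and continuing optimally. The Bellman equation says that $\min_jD_j=0$ at every state. We show that the loss and the shortfall of an arm are within constant factors of each other.

**Theorem 3.1** *If $I$ is finite, then for every arm $j$, at every state,*

$$(1-\delta)^2\Delta_j\;\le\; D_j\;\le\;\frac{\Delta_j}{1-\delta}. \tag{3.1}$$

**Remark** In particular, the maximizers in the Bellman equation are exactly the arms of highest index, which is the Gittins–Jones theorem. The constants do not depend on the number of arms.

**Proof** Fix a state $\bar x$, and let $m=\max_k\mu_k(\bar x_k)$. Let $u_k\ge0$ and $s_k\ge0$ be the positive and negative parts of $g_k(\cdot,m)$. By (2.1), for every $k$,

$$u_k(\bar x_k)=0,\qquad (1-\delta)\Delta_k(\bar x)\le s_k(\bar x_k)\le\Delta_k(\bar x). \tag{3.2}$$

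*Step 1: Rewards become costs.* Define bounded Borel functions on $X$ by

$$C=m+\sum_k u_k-V,\qquad c_j=s_j+(1-\delta)\sum_{k\ne j}u_k\;\ge0 .$$

The definition of $g_j$ gives $L_j(m+u_j)=m+u_j-s_j$. Also $P_ju_k=u_k$ for $k\ne j$. Hence

$$C+D_j=c_j+\delta P_jC. \tag{3.3}$$

*Step 2: Running one arm postpones the other costs.* Fix any arm $i$, and put $\eta=s_i(\bar x_i)$ and $G=\{x\mid s_i(x_i)\le\eta\}$. Then $\bar x\in G$. Outside $G$ we have $s_i>0$, and so $u_i=0$.

Starting from $x$, play only arm $i$. Let $\xi_t$ be the state at time $t$, and let $\tau\ge0$ be the first time it lies outside $G$. Define the positive linear operator

$$Kf(x)=E_x\big[\delta^\tau f(\xi_\tau);\ \tau<\infty\big].$$

Then $Kf=f$ outside $G$, and $Kf=\delta P_iKf$ on $G$.

Let $j\ne i$. The operators $K$ and $P_j$ involve different coordinates, so they commute by Fubini's theorem. Moreover $Kc_j\le\delta c_j$ on $G$: there $\tau\ge1$, and the run turns the term $u_i$ in $c_j$ into zero while leaving the other terms unchanged. Applying $K$ to the inequality $C\le c_j+\delta P_jC$ gives

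$$KC\le\delta c_j+\delta P_jKC\qquad\text{on }G.$$

This also holds for $j=i$, since $KC=\delta P_iKC$ on $G$.

Put $H=C-KC$, which is bounded and vanishes outside $G$. Subtracting the last two relations from (3.3), we obtain, on $G$,

$$H+D_j\;\ge\;(1-\delta)c_j+\delta P_jH\qquad\text{for all } j, \tag{3.4}$$

$$H+D_i\;=\;c_i+\delta P_iH. \tag{3.5}$$

*Step 3: Two comparisons.* At any $x\in G$, use (3.4) with an arm $j$ such that $D_j(x)=0$. This gives $H(x)\ge\delta\inf H$. Thus $\inf H\ge\min\{0,\delta\inf H\}$, and so $H\ge0$ everywhere.

Next let $\ell=\{x\mid x_{-i}=\bar x_{-i}\}$. On $\ell\cap G$ we have $c_i=s_i\le\eta$, by (3.2). So (3.5) gives $\sup_\ell H\le\eta+\delta\sup_\ell H$, that is, $\sup_\ell H\le\eta/(1-\delta)$. Substituting this back into (3.5) yields

$$H(\bar x)+D_i(\bar x)\le\frac{\eta}{1-\delta}\le\frac{\Delta_i(\bar x)}{1-\delta}. \tag{3.6}$$

Since $H\ge0$ and $i$ was arbitrary, the upper bound in (3.1) follows.

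For the lower bound, take $i$ with $\Delta_i(\bar x)=0$. Then (3.6) forces $H(\bar x)=0$. For every $j$, (3.4) and (3.2) now give

$$D_j(\bar x)\ge(1-\delta)s_j(\bar x_j)\ge(1-\delta)^2\Delta_j(\bar x).\qquad\square$$

## 4 Infinite-Armed Bandits

### 4.1 Optimality of Index Strategies

Now let $I$ be arbitrary. For a finite nonempty $J\subset I$, let $V_J$ be the value when only the arms in $J$ may be used. It increases with $J$, and $|V_J|\le B$. Put $\hat V=\sup_JV_J$, so that $\hat V\le V$. Because the constants in (3.1) do not depend on $J$, that inequality survives in the limit.

**Lemma 4.1** *The function $\hat V$ is Borel in each coordinate separately, and (3.1) holds with $D_j=\hat V-L_j\hat V$.*

**Proof** This is proved in Appendix A. $\square$

We can now prove the main theorem.

**Theorem 4.2** *Let $I$ have any cardinality, and let $x\in X$. A strategy $\sigma$ is optimal from $x$ if, and only if, with probability one under $\sigma$, the arm it selects in each period attains the supremum of the current Gittins indices.*

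**Remark** Sundaram's Theorem 4.2 is this statement under the added hypothesis that the supremum is attained after every history.

**Proof** Fix $\sigma$. For a history $h$ from $x$ with $\sigma(h)=j$, write $D(h)=D_j(x(h))$ and $\Delta(h)=\Delta_j(x(h))$. By Lemma 4.1, these two numbers are nonnegative and vanish together. Let $hz$ be the extension of $h$ in which arm $j$ moves to $z$, and put

$$Qf(h)=\int f(hz)\,q_j(dz|x_j(h)).$$

Let $w(h)$ be the continuation worth of $\sigma$ after $h$, and put $\rho(h)=\hat V(x(h))-w(h)$. Let $N(h)$ be the expected discounted number of periods, from $h$ onward, in which the selected arm has a positive shortfall. Both $\rho$ and $N$ are bounded, and $\rho(hz)$ is measurable in $z$ by Lemma 4.1. Conditioning on one transition gives

$$\rho=D+\delta Q\rho,\qquad N=\mathbf 1_{\{\Delta>0\}}+\delta QN. \tag{4.1}$$

The first equation implies $\inf\rho\ge\delta\inf\rho$, so $\rho\ge0$. Thus $W(\sigma)(x)\le\hat V(x)$ for every $\sigma$, and $\hat V=V$. At the initial history, then, $\rho=0$ says that $\sigma$ is optimal, while $N=0$ says that it almost surely always selects an arm of highest index. It remains to show that $\rho$ and $N$ have the same zeros.

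Let $Z$ be the zero set of either function, and let $f$ be the other function. If $h\in Z$, then both nonnegative terms on the right of the corresponding equation in (4.1) vanish. Hence $D(h)=\Delta(h)=0$ and, unless $\delta=0$, we have $hz\in Z$ for almost every $z$. The equation for $f$ now gives $f(h)\le\delta\sup_Zf$. Since $f$ is bounded and nonnegative, it vanishes on $Z$. $\square$

### 4.2 Existence and Approximate Optimality

By Theorem 4.2, an optimal strategy exists from $x$ exactly when some strategy follows the index rule from $x$ with probability one. Sundaram states this for countably supported transitions (his Theorem 4.3) and conjectures that the restriction can be dropped. That conjecture is therefore true. His two remaining conjectures concern approximate optimality.

**Corollary 4.3** *Let $\Delta^t$ be the shortfall of the arm that $\sigma$ selects in period $t$.*

*(a) If $\Delta^t\le\eta$ for all $t$ and all histories, then $V(x)-W(\sigma)(x)\le\eta/(1-\delta)^2$.*

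*(b) If the $\Delta^t$ are measurable, then*

$$(1-\delta)^2\,E\sum_{t\ge0}\delta^t\Delta^t\;\le\; V(x)-W(\sigma)(x)\;\le\;\frac1{1-\delta}\,E\sum_{t\ge0}\delta^t\Delta^t .$$

**Proof** For (a), Lemma 4.1 and (4.1) give $\sup\rho\le\eta/(1-\delta)+\delta\sup\rho$.

For (b), let $S(h)$ be the expected discounted sum of shortfalls from $h$ onward, so that $S=\Delta+\delta QS$. Each of the bounded functions $\rho-(1-\delta)^2S$ and $S/(1-\delta)-\rho$ satisfies $f\ge\delta Qf$, and is therefore nonnegative. $\square$

Part (a) proves Sundaram's Conjecture 4.4: staying within $\eta=(1-\delta)^2\epsilon$ of the highest index is $\epsilon$-optimal.

His Conjecture 4.5 asks for an $\eta$ that bounds every shortfall of every $\epsilon$-optimal strategy. Read literally, it holds with $\eta=2B$. For $\delta>0$ it fails if $\eta$ must tend to zero with $\epsilon$. Indeed, with two constant arms paying 1 and 0, a single sufficiently late play of the worse arm costs arbitrarily little. The lower bound in (b) is a valid substitute.

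## 5 Switching Costs

Suppose now that $\delta>0$ and that an arm may carry a cost, paid whenever play switches to it. An index $\lambda(\alpha,s)$ may depend on the characteristics and state of an arm $\alpha$, and on whether it is in use ($s=1$) or idle ($s=0$). Call $\lambda$ *optimal* if, in every problem, every strategy that always maximizes it is optimal.

**Theorem 5.1 (Banks and Sundaram (1994))** *There is no optimal index in the presence of switching costs.*

**Remark** This is Theorem 6.2 of Sundaram (2003). The mechanism is due to Banks and Sundaram: the cost of returning to an arm matters against a risky rival but not against a safe one. We only compress it into four comparisons.

**Proof** Let $\alpha_0,\alpha_1,\alpha_2$ be arms paying the constants $0,1,2$. Let $\beta$ pay $-1$ on first use and then move, with equal probabilities, to an absorbing state paying $a$ or one paying $-a$. Choose $a$ so large that

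$$-1+\frac{\delta(a+2)}{2(1-\delta)}>\frac{2}{1-\delta}.$$

Switching to $\alpha_0$ costs $a/(1-\delta)$, and all other switches are free. Consider two-armed problems formed from these arms.

Against the idle arm $\alpha_1$, it is strictly optimal to leave $\alpha_0$ and strictly optimal to stay with $\alpha_2$. Against the idle arm $\beta$, it is strictly optimal to leave $\alpha_2$, by the choice of $a$. It is strictly optimal to stay with $\alpha_0$ against $\beta$: after a switch the two equally likely continuation values are $\pm a/(1-\delta)$, so switching is worth $-1$. An optimal index would thus satisfy

$$\lambda(\alpha_0,1)<\lambda(\alpha_1,0)<\lambda(\alpha_2,1)<\lambda(\beta,0)<\lambda(\alpha_0,1),$$

which is impossible. $\square$

## A Proof of Lemma 4.1

For finite $I$ the lemma is Theorem 3.1, so let $I$ be infinite. Fix a state $\bar x$, an arm $j$, and $n\ge2$. Choose $n$ distinct arms in succession, each with an index at $\bar x$ within $1/n$ of the supremum over the arms not yet chosen. Let $F_n$ consist of these arms together with $j$. Let $Y_k$ be the set of states that differ from $\bar x$ in at most $k$ coordinates, all of them in $F_n$.

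Suppose $x\in Y_k$ with $k<n$, and let $i$ have the highest index at $x$ among the arms of $F_n$. One of the $n$ chosen arms is still in the state it had at $\bar x$, so $\Delta_i(x)\le1/n$. For any finite $J\supset F_n$, Theorem 3.1 applied to $F_n$ and to $J$ gives

$$V_{F_n}(x)=L_iV_{F_n}(x),\qquad V_J(x)\le L_iV_J(x)+\frac1{n(1-\delta)}.$$

Playing $i$ leads from $Y_k$ into $Y_{k+1}$. The numbers $e_k=\sup_{Y_k}(V_J-V_{F_n})$ therefore satisfy

$$e_k\le\frac1{n(1-\delta)}+\delta e_{k+1}\quad(k<n),\qquad e_n\le2B.$$

Iterating from $k=1$, and then taking the supremum over $J$, we get

$$0\le\hat V-V_{F_n}\le\frac1{n(1-\delta)^2}+2B\delta^{n-1}\qquad\text{on }Y_1 .$$

For every $n$, the set $Y_1$ contains all states $(\bar x_{-j},z)$ with $z\in X_j$. So the Borel functions $V_{F_n}(\bar x_{-j},\cdot)$ converge uniformly to $\hat V(\bar x_{-j},\cdot)$. The limit is therefore Borel, and

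$$(V_{F_n}-L_jV_{F_n})(\bar x)\to(\hat V-L_j\hat V)(\bar x).$$

The shortfall of $j$ at $\bar x$, computed within $F_n$, differs from $\Delta_j(\bar x)$ by at most $1/n$. Letting $n\to\infty$ in (3.1) for $F_n$ completes the proof. $\square$
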